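\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.8in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A variational principle for Oja's online principal component algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oja's algorithm with Gram--Schmidt orthonormalization is usually studied through its ODE. The ODE stops predicting the algorithm near the stable manifold of a saddle, which is where the iterates find themselves when eigenvalues of the covariance cross. We determine what the algorithm does instead. Let the dimension be fixed, let the learning rate $\eta$ be small and slowly varying, and let the samples be independent and nondegenerate with bounded sixth moments. The initial frame is arbitrary and the covariance may change at every step. We prove that, up to an explicit error, the first $p$ components capture as much variance as the ODE can capture when its covariance is perturbed, with hindsight, by matrices of norm at most $\sqrt\eta$. The same optimization locates the learned subspace on a logarithmic scale. If the covariances share an eigenbasis, it becomes a last passage problem in which an exchange of eigenvectors costs $\frac12\log(1/\eta)$. For a constant covariance with simple spectrum and a nonincreasing learning rate, a weighted form of the rank analysis of Liu and Liu then gives the saddles at which the algorithm lingers and, to leading order, the times at which it leaves them. We also prove a last passage formula in growing dimension $n$, for Gaussian data with fixed numbers of components and of orthogonal spikes of varying strength, and with $\eta$ of order $1/n$.
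\end{abstract}
\maketitle

\section{Introduction}
The stochastic gradient ascent (SGA) method of Oja and Karhunen \cite{OK,Oja} computes principal components from a stream of data and uses each sample once. For a centered random vector $x\in\R^n$, principal component analysis (PCA) asks for orthonormal vectors $w_1,\dots,w_p$ that capture the largest possible variance $\sum_j\E(w_j^Tx)^2$. Given independent samples $x(1),x(2),\dots$ and learning rates $\eta_k>0$, the SGA method estimates such vectors by the columns of
\begin{equation}\label{eq:sga}
W(0)=Q_0\in O(n),\qquad W(k)=\mathrm{GS}\big((I_n+\eta_kx(k)x(k)^T)W(k-1)\big),
\end{equation}
where GS is Gram--Schmidt orthonormalization. The matrix $W_p(k)$ of the first $p$ columns evolves independently of the remaining ones. Liu and Liu \cite{LL} call this property semi-decoupling.

A main reason for running PCA online is that the data may change. We therefore allow the law of $x(k)$, and its covariance $A_k=\E[x(k)x(k)^T]$, to depend on $k$.

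\subsection{The corresponding differential equation and its perturbations}
Put $t_k=\eta_1+\dots+\eta_k$. Let $A(t)=A_k$ and $\eta(t)=\eta_k$ for $t_{k-1}<t\le t_k$, and let $\eta(0)=\eta_1$. For a symmetric matrix $B$, let $\Sigma(B,Q)$ be the strictly lower triangular part of $Q^TBQ$ minus its strictly upper triangular part. Averaging \eqref{eq:sga} gives the flow $\dot Q=Q\Sigma(A(t),Q)$ on $O(n)$.

One unit of time contains about $1/\eta(t)$ samples, so the sampling error in the covariance is of order $\sqrt{\eta(t)}$. We call a measurable family of symmetric matrices $E(t)$ a \emph{control} if $\|E(t)\|\le\sqrt{\eta(t)}$, and we denote by $Q^E$ the solution of
\begin{equation}\label{eq:ode}
\dot Q=Q\,\Sigma\big(A(t)+E(t),Q\big),\qquad Q(0)=Q_0.
\end{equation}
The variance captured by the first $p$ columns of the algorithm and of this flow is
\begin{equation}\label{eq:gains}
G_p(k)=\sum_{l=1}^k\eta_l\|W_p(l-1)^Tx(l)\|^2,\qquad
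R_p(t;E)=\int_0^t\tr\big(Q_p^E(s)^TA(s)Q^E_p(s)\big)\,\dd s.
\end{equation}
Throughout, $\eta$ is a small upper bound for the learning rates and
\[
L=\tfrac12\log(1/\eta).
\]
On bounded time intervals all the curves $Q^E$ are close to each other and to the algorithm. By a time of order $L$ they can be near different equilibria, and the values of $R_p$ can differ by an amount of order $L$.

\subsection{Previous results and unsolved problems}
For a constant covariance with simple spectrum, Liu and Liu \cite{LL} proved that the unperturbed flow converges from every initial frame. They described the stable manifolds of all equilibria by the ranks of submatrices of $Q_0$. The related description of eigenvalue iterations by minors is classical \cite{AM}. For the stochastic algorithm with stationary data and a random start, near-optimal upper bounds on the error are known \cite{Jain,AL,HNW}. The escape of the first component from a saddle was studied in \cite{LWLZ} by diffusion approximation. For stationary spiked data in high dimension, exact limits from a warm start were found in \cite{WL,WEL}, and Dey \cite{Dey} located the transition for one spike at the scale of $n\log n$ samples.

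A random start keeps the algorithm away from the stable manifolds of saddles only as long as the data are stationary. When two eigenvalues cross, the frame that has just been learned becomes a saddle. The tracking bounds of \cite{BJSY} exclude this by assuming a spectral gap at all times. Garber \cite{Garber} relates the one-component algorithm to multiplicative weights when the update matrices themselves share an eigenvector, and in that case the noise that drives the escape is absent. Stochastic approximation theory \cite{Benaim} shows that the algorithm is \emph{some} approximate orbit of the flow. To our knowledge it was not known which one, even for a constant covariance when several components start on a stable manifold.

Several ideas from other subjects are close to ours. Bakhtin \cite{Bakhtin} studied diffusions near heteroclinic networks on the logarithmic time scale, and Berglund and Gentz \cite{BG} studied the delay at a noisy dynamic bifurcation. Izobov \cite{Izobov} computed, by a max-plus recursion, the largest Lyapunov exponent attainable under exponentially small deterministic perturbations. Ledrappier and Young \cite{LY} proved the stability of Lyapunov exponents under small random perturbations. A price for each switch appears in the bounds of Herbster and Warmuth \cite{HW} for tracking experts.

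\subsection{Main results}
Our first result says that the algorithm performs like the \emph{best} approximate orbit. Let $n$ be fixed, let the samples be nondegenerate with bounded sixth moments, and let the learning rates vary slowly; see (A1) and (A2) below. Theorem \ref{thm:main} states that for every $Q_0$ and $p$, and for $1\le t_k\le L^{O(1)}$, with high probability
\begin{equation}\label{eq:intro}
G_p(k)=\sup_ER_p(t_k;E)+O\big((1+t_k/L)\log L\big).
\end{equation}
The supremum is deterministic, and the control may depend on the whole sequence of covariances. No spectral gap, continuity in time or commutativity is assumed. Adding a terminal term to $R_p$ gives, with the same error, the logarithm of the distance from $W_p(k)$ to any prescribed subspace. At times of order $L$ the error $\log L$ cannot be improved.

Second, we solve the optimization problem when the $A_k$ are diagonal. By Theorem \ref{thm:lpp}, the supremum in \eqref{eq:intro} may then be replaced by
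\[
\sup_{I(\cdot)}\Big\{\log\big|\det Q_0[I_0;1,\dots,p]\big|+\int_0^{t_k}\sum_{i\in I(s)}\lambda_i(s)\,\dd s-\sum_{\text{exchanges at }s}\tfrac12\log\frac1{\eta(s)}\Big\}.
\]
Here $I(s)$ is a set of $p$ indices that starts from some $I_0$ and changes by exchanging one index at a time. The algorithm is near the coordinate subspace at the end of the best path whenever that endpoint wins by more than the error term. Thus sampling noise alone makes it follow the best switching strategy, at a definite price per switch.

This determines the fate of the stable manifolds of \cite{LL}. Let the covariance be constant with simple spectrum, let the learning rate be nonincreasing with initial value $\eta$, and fix $Q_0$. By Corollary \ref{cor:rank}, for all but finitely many $\tau>0$, the first $p$ columns at time $\tau L$ asymptotically span the eigenvectors indexed by the maximizer of
\[
J\longmapsto\tau\sum_{i\in J}\lambda_i+\rank Q_0[J;1,\dots,p],\qquad |J|=p.
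\]
For small $\tau$ the rank dominates and we recover the equilibrium of \cite{LL}. For large $\tau$ we obtain the principal components, and the intermediate values give the saddles in between. We also compute the variance lost after an abrupt change of the covariance and the hysteresis at an eigenvalue crossing.

Third, we let the dimension grow, with a learning rate $\gamma/N$, for Gaussian data that have $N$ isotropic directions and a fixed number of orthogonal spikes of varying strength. For a fixed number of components, Theorem \ref{thm:high} gives a last passage formula with one new feature: a component may drop to the bulk free of charge, and there it earns $1+\gamma/2$ per unit time.

The proofs rest on one observation. Over a time of order $L$, a minor of the unnormalized iterate is, up to a negligible error, a polynomial of \emph{bounded} degree in the noise. A typical value of such a polynomial is within a power of $L$ of its largest value. We obtain this from the Carbery--Wright inequality \cite{CW}, combined with a Gaussian approximation in the spirit of \cite{MOO}. All our results concern \eqref{eq:sga}. We do not treat the first order scheme without orthonormalization, and we do not determine the signs of the columns.

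Section \ref{sec:pre} contains the assumptions and a reformulation. Section \ref{sec:var} proves the variational principle, Section \ref{sec:diag} treats a common eigenbasis, and Section \ref{sec:high} treats high dimension. The lemmas are proved in Section \ref{sec:app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The set of $n\times p$ matrices with orthonormal columns is $O(n\times p)$, and $\dist(U,U')=\|UU^T-U'U'^T\|$. The submatrix of $B$ with rows $I$ and columns $J$ is $B[I;J]$. If all columns are kept we write $B[I]$. The matrix of the first $p$ columns of $Q_0$ is $Y_0$.

In Sections \ref{sec:var} and \ref{sec:diag} we fix $K\ge1$ and assume the following for all steps under consideration.
\begin{enumerate}[({A}1)]
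\item The samples are independent, $\E\|x(k)\|^6\le K$, and $\Var(x(k)^TSx(k))\ge K^{-1}\|S\|_F^2$ for every symmetric $S$ of trace zero.
\item $\eta^K\le\eta_k\le\eta$ and $|\log(\eta_{k+1}/\eta_k)|\le K\eta_k$.
\end{enumerate}
Gaussian samples satisfy (A1) if the eigenvalues of $A_k$ are bounded above and away from zero. Some nondegeneracy is necessary: if every sample lies on a coordinate axis, a vanishing minor of $Y_0$ vanishes forever. Assumption (A2) allows constant rates, and also the rates $\theta/(k_0+k-1)$ for $k$ up to a fixed power of $k_0$.

The letters $C,c$ denote positive constants that depend only on $n$, $K$ and an arbitrary exponent $q>0$. We always assume $\eta\le1/C$. Put $b_k=1+t_k/L$. For two quantities attached to step $k$ we write $X\simeq X'$ if for every $q$
\begin{equation}\label{eq:simeq}
\PP\big(|X-X'|>Cb_k\log L\big)\le Cb_kL^{-q}.
\end{equation}
In particular the constants do not depend on $Q_0$, which may vary with $\eta$.

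\subsection{Reformulation by minors}
Let $\Phi^E(t)$ solve $\dot\Phi=(A+E)\Phi$ with $\Phi(0)=I_n$, and put
\begin{gather*}
Y(k)=(I_n+\eta_kx(k)x(k)^T)\cdots(I_n+\eta_1x(1)x(1)^T)\,Y_0,\\
V_p(k)=\frac12\sum_{l=1}^k\log\Big(1+\big(2\eta_l+\eta_l^2\|x(l)\|^2\big)\|W_p(l-1)^Tx(l)\|^2\Big).
\end{gather*}

\begin{lemma}\label{lem:minors}
For every $U\in\R^{n\times p}$ and every control $E$,
\begin{align*}
|\det(U^TY(k))|&=e^{V_p(k)}\,|\det(U^TW_p(k))|,\\
|\det(U^T\Phi^E(t)Y_0)|&=e^{R_p(t;E)+\eps}\,|\det(U^TQ_p^E(t))|,\qquad|\eps|\le p\sqrt\eta\,t.
\end{align*}
Under (A1) and (A2), $\E|V_p(k)-G_p(k)|\le C\eta t_k$, and so $V_p(k)\simeq G_p(k)$.
\end{lemma}

\subsection{Two known inequalities}
The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $F$ of degree at most $d$ in a standard Gaussian vector of any dimension satisfies
\begin{equation}\label{eq:cw}
\PP\big(|F|\le\eps\|F\|_{L^2}\big)\le C_0\,d\,\eps^{1/d},\qquad\eps>0,
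\end{equation}
where $C_0$ is an absolute constant.

Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pollard} concerns a sum $S$ of independent centered vectors $\zeta_i\in\R^D$. For $\delta>0$ put $\beta=D\delta^{-3}\sum_i\E\|\zeta_i\|^3$. On an extension of the probability space there is a centered Gaussian vector $S'$ with the covariance of $S$ such that
\begin{equation}\label{eq:yur}
\PP(\|S-S'\|>3\delta)\le C_0\,\beta\,(1+|\log\beta|).
\end{equation}

\section{The variational principle}\label{sec:var}
The \emph{duration} of a set of consecutive steps is the sum of their learning rates. A \emph{window} is such a set with duration between $1$ and $3L$. If $t_k\ge1$, the first $k$ steps can be divided into at most $b_k$ windows. We first study one window.

\subsection{A polynomial of bounded degree}
Let $H$ be the ordered product of the matrices $I_n+\eta_kx(k)x(k)^T$ over the window, and let $\Phi^E$ be the propagator of $A+E$ over it. For $U,Y\in\R^{n\times p}$ of rank $p$ put
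\[
M(U,Y)=\sup_E|\det(U^T\Phi^EY)|.
\]
Divide the window into $m\le3L$ blocks of duration between $1$ and $3$. Let $\sigma_j^2$ be the smallest learning rate in block $j$. By (A2), all the rates in that block are at most $C\sigma_j^2$, and $e^{-KL}\le\sigma_j\le e^{-L}$. Let $\Phi_j$ be the propagator of $A$ over the block. For $Z=(Z_1,\dots,Z_m)$ with $Z_j\in\R^{n\times n}$, define
\begin{equation}\label{eq:f}
f(Z)=\det\big(U^T\,\Phi_m(I_n+\sigma_mZ_m)\cdots\Phi_1(I_n+\sigma_1Z_1)\,Y\big).
\end{equation}
We write $|Z|=\max_j\|Z_j\|$ and $\|f\|=\sup_{|Z|\le1}|f(Z)|$. The degree of $f$ grows with $L$, but only boundedly many orders matter.

\begin{lemma}\label{lem:degree}
There is an integer $d=d(n,K)$ such that the Taylor polynomial $f_d$ of $f$ of degree $d$ has the following properties for $|Z|,|Z'|\le L$.
\begin{enumerate}[(i)]
\item $|f(Z)-f_d(Z)|\le e^{-L}\|f\|$.
\item $|f(Z)|\le C(1+|Z|)^d\|f\|$ and $|f_d(Z)-f_d(Z')|\le CL^d|Z-Z'|\,\|f\|$.
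\item For any constant $c\in(0,1)$ we have $\|f\|\le C\sup_{|Z|\le c}|f(Z)|$, where $C$ also depends on $c$.
\end{enumerate}
\end{lemma}

The matrices $Z_j$ need not be symmetric, whereas controls are. This makes no difference to the supremum.

\begin{lemma}\label{lem:control}
$c\|f\|\le M(U,Y)\le C\|f\|$.
\end{lemma}

Define $\Xi_j$ by writing the random product over block $j$ as $\Phi_j(I_n+\sigma_j\Xi_j)$. Then $\det(U^THY)=f(\Xi)$. The next lemma says that $\Xi_j$ is nearly Gaussian and that every control corresponds to a bounded value of the same Gaussian vector.

\begin{lemma}\label{lem:gauss}
There are linear maps $T_j:\R^{n^2}\to\R^{n\times n}$ of norm at most $C$ and, on an extension of the probability space, independent standard Gaussian vectors $g_j\in\R^{n^2}$ with the following properties.
\begin{enumerate}[(i)]
\item $\PP(\|\Xi_j-T_jg_j\|>\eta^{1/12})\le C\eta^{1/5}$.
\item For every control $E$, the propagator of $A+E$ over block $j$ has the form $e^{a_j}\Phi_j(I_n+\sigma_jZ_j)$, where $|a_j|\le C\sigma_j$ and $\|Z_j-T_jh_j\|\le C\sigma_j$ for some $h_j$ with $\|h_j\|\le C$.
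\end{enumerate}
\end{lemma}

See Section \ref{sec:app} for the proofs of these three lemmas.

\begin{proposition}\label{prop:window}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item With probability at least $1-CL^{-q}$, we have $|\det(U^THY)|\le L^CM(U,Y)$ for all $U,Y$ simultaneously.
\item For each fixed $U,Y$, with probability at least $1-CL^{-q}$ we have $|\det(U^THY)|\ge L^{-C}M(U,Y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $Tg=(T_1g_1,\dots,T_mg_m)$. Let $\Omega$ be the event that $|\Xi-Tg|\le\eta^{1/12}$ and $|Tg|\le L/2$. It does not depend on $U,Y$, and its complement has probability at most $CL(\eta^{1/5}+e^{-cL^2})\le CL^{-q}$. On $\Omega$ we have $|\Xi|\le L$, so Lemmas \ref{lem:degree}(ii) and \ref{lem:control} give (i).

For (ii), write $M=M(U,Y)$ and choose a control with $|\det(U^T\Phi^EY)|\ge M/2$. Take $a_j,Z_j,h_j$ from Lemma \ref{lem:gauss}(ii). Since $\sum_j|a_j|\le CLe^{-L}$, we have $|f(Z)|\ge M/4$. Put $F(g)=f_d(Tg)$. By Lemmas \ref{lem:degree} and \ref{lem:control},
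\[
|F(h)|\ge M/4-CL^de^{-L}M\ge M/8 .
\]
The polynomial $F$ has degree at most $d$ and at most $3n^2L$ variables. Its expansion in orthonormal Hermite polynomials has at most $CL^d$ terms. Each of these Hermite polynomials involves at most $d$ coordinates, so its value at $h$ is bounded by $C$. The Cauchy--Schwarz inequality gives $|F(h)|\le CL^{d/2}\|F\|_{L^2}$. By \eqref{eq:cw} with $\eps=L^{-qd}$,
\[
\PP\big(|F(g)|\le cL^{-qd-d/2}M\big)\le CL^{-q}.
\]
On $\Omega$ we have $|f(\Xi)-F(g)|\le CL^d\eta^{1/12}M$, which is much smaller than $L^{-qd-d/2}M$. This proves (ii).
\end{proof}

\subsection{The algorithm and the best control}

\begin{theorem}[variational principle]\label{thm:main}
Assume (A1) and (A2). Let $Q_0\in O(n)$, $1\le p\le n$, $U\in O(n\times p)$ and $t=t_k\ge1$. Then, in the sense of \eqref{eq:simeq},
\begin{align}
G_p(k)&\simeq\sup_ER_p(t;E),\label{eq:m1}\\
\log|\det(U^TW_p(k))|&\simeq\sup_E\Big\{R_p(t;E)+\log|\det(U^TQ^E_p(t))|\Big\}-\sup_ER_p(t;E).\label{eq:m2}
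\end{align}
If $p<n$, then also
\begin{equation}\label{eq:m3}
\log\dist(W_p(k),U)\simeq\sup_E\Big\{R_p(t;E)+\log\dist(Q_p^E(t),U)\Big\}-\sup_ER_p(t;E).
\end{equation}
\end{theorem}

\begin{proof}
Divide the steps into $b\le b_k$ windows, with random products $H_1,\dots,H_b$ and propagators $\Phi^E_1,\dots,\Phi^E_b$. We first show that
\begin{equation}\label{eq:core}
\log|\det(U^TY(k))|\simeq\sup_E\log|\det(U^T\Phi^E(t)Y_0)|.
\end{equation}

Suppose that the event of Proposition \ref{prop:window}(i) occurs in every window. In $\det(U^TH_b\cdots H_1Y_0)$ we replace the factors $H_i$, one at a time, by propagators $\Phi^E_i$. The other factors are invertible and can be absorbed into $U$ and $Y$. Hence the control in window $i$ can be chosen so that the absolute value drops by a factor of at most $2L^C$. This gives the upper bound in \eqref{eq:core}.

For the lower bound, fix a control that attains the supremum in \eqref{eq:core} up to $1$. Put $U_i=(\Phi_b^E\cdots\Phi^E_{i+1})^TU$ and $Y_i=H_i\cdots H_1Y_0$. The matrix $U_i$ is deterministic, and $Y_{i-1}$ is independent of $H_i$. By Proposition \ref{prop:window}(ii), with conditional probability at least $1-CL^{-q}$,
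\[
|\det(U_i^TY_i)|\ge L^{-C}|\det(U_i^T\Phi_i^EY_{i-1})|=L^{-C}|\det(U_{i-1}^TY_{i-1})|.
\]
A union bound over $i$ completes the proof of \eqref{eq:core}. By Lemma \ref{lem:minors},
\begin{equation}\label{eq:core2}
G_p(k)+\log|\det(U^TW_p(k))|\simeq\sup_E\Big\{R_p(t;E)+\log|\det(U^TQ_p^E(t))|\Big\}.
\end{equation}

Complete $U$ to an orthogonal matrix, and let $U_J$ consist of its columns with indices in a $p$-element set $J$. For every $X\in O(n\times p)$ the Cauchy--Binet formula gives $\sum_J\det(U_J^TX)^2=1$. Thus $\max_J\log|\det(U_J^TX)|$ is bounded. Applying \eqref{eq:core2} to each $U_J$ and taking the maximum gives \eqref{eq:m1}, and \eqref{eq:m2} follows by subtraction.

Finally, let $\theta_i$ be the principal angles between $X$ and $U$. Then
\[
\sum_{J\ne\{1,\dots,p\}}\det(U_J^TX)^2=1-\prod_i\cos^2\theta_i,
\]
which lies between $\dist(X,U)^2$ and $p\dist(X,U)^2$. Taking the maximum in \eqref{eq:m2} over $J\neq\{1,\dots,p\}$ therefore gives \eqref{eq:m3}.
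\end{proof}

\begin{remark}
The error $\log L$ is attained. Take standard Gaussian samples in $\R^2$, $Q_0=I_2$, $\eta_k=\eta$ and $t_k\sim L$. The angle of the first column performs a symmetric random walk with steps of order $\eta$, so it is of order $\sqrt{\eta L}$. The largest angle that a control can produce is of order $L\sqrt\eta$.
\end{remark}

\section{Covariances with a common eigenbasis}\label{sec:diag}
In this section $A(t)=\diag(\lambda_1(t),\dots,\lambda_n(t))$. The eigenvalues need not be ordered or distinct. We write $\lambda_I=\sum_{i\in I}\lambda_i$.

\subsection{The last passage formula}
A \emph{path} on $[0,t]$ ending at $I$ consists of $p$-element sets $I_0,I_1,\dots,I_\ell=I$, each obtained from the previous one by exchanging one index, and of the times $0\le s_1\le\dots\le s_\ell\le t$ of these exchanges. Let $I(s)$ be its state at time $s$. The \emph{weight} of the path is
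\begin{equation}\label{eq:weight}
\log|\det Y_0[I_0]|+\int_0^t\lambda_{I(s)}(s)\,\dd s-\frac12\sum_{i=1}^\ell\log\frac1{\eta(s_i)}.
\end{equation}
Let $\cL_I(t)$ be the supremum of the weights of the paths ending at $I$.

\begin{theorem}[last passage formula]\label{thm:lpp}
Assume (A1) and (A2), and let the $A_k$ be diagonal. For every $Q_0$, $p$ and $I$, and for $t_k\ge1$,
\[
G_p(k)\simeq\max_J\cL_J(t_k),\qquad\log\big|\det W_p(k)[I]\big|\simeq\cL_I(t_k)-\max_J\cL_J(t_k).
\]
\end{theorem}

\begin{proof}
Consider first one window that starts from a deterministic matrix $Y$, which we may take in $O(n\times p)$. Define $\cL_I$ for this window with $Y$ in place of $Y_0$. In \eqref{eq:f}, let $U$ have the columns $e_i$, $i\in I$. We claim that
\begin{equation}\label{eq:claim}
\log\|f\|=\cL_I+O(\log L).
\end{equation}
By the Cauchy--Binet formula,
\[
f(Z)=\sum_{J_0,\dots,J_{m-1}}\det Y[J_0]\prod_{j=1}^m\det\big((I_n+\sigma_jZ_j)[J_j;J_{j-1}]\big)\exp\int_{\text{block }j}\lambda_{J_j},
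\]
where $J_m=I$. For each sequence put $\ell_j=|J_j\setminus J_{j-1}|$, $\ell=\sum_j\ell_j$ and
\[
\pi=|\det Y[J_0]|\prod_{j=1}^m\sigma_j^{\ell_j}\exp\int_{\text{block }j}\lambda_{J_j}.
\]
Let $\pi_*$ be the largest value of $\pi$. With $\ell$ exchanges, both $\log\pi$ and the weight of a path are at most $CL-\ell L$. Starting from the largest minor of $Y$ and making at most $p$ exchanges shows that $\log\pi_*$ and $\cL_I$ are at least $-CL$. So only boundedly many exchanges matter in either problem. Moving an exchange to the beginning of its block changes \eqref{eq:weight} by $O(1)$. Hence $\log\pi_*=\cL_I+O(1)$.

For $|Z|\le1$, the minor of $I_n+\sigma_jZ_j$ above has absolute value at most $1+C\sigma_j$ if $\ell_j=0$, and at most $C\sigma_j^{\ell_j}$ otherwise. There are at most $(CL)^\ell$ sequences with a given $\ell$. Therefore
\[
\|f\|\le C\sum_{\ell\ge0}(CL)^\ell\min\{\pi_*,e^{CL-\ell L}\}\le L^C\pi_*.
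\]

Conversely, take a sequence that attains $\pi_*$. Let $P_j$ map the vectors $e_i$ with $i\in J_{j-1}\setminus J_j$ bijectively to those with $i\in J_j\setminus J_{j-1}$, and the other coordinate vectors to zero. The coefficient of $z_j^{\ell_j}$ in $\det((I_n+\sigma_jz_jP_j)[J_j;J])$ is $\pm\sigma_j^{\ell_j}$ if $J=J_{j-1}$, and zero otherwise. So the coefficient of $\prod_jz_j^{\ell_j}$ in $f(z_1P_1,\dots,z_mP_m)$ is $\pm\pi_*$. This polynomial has bounded degree, depends on boundedly many variables, and is bounded by $\|f\|$ when all $|z_j|\le1$. Hence $\pi_*\le C\|f\|$, and \eqref{eq:claim} follows.

By Lemma \ref{lem:control} and Proposition \ref{prop:window}, with probability at least $1-CL^{-q}$ we have
\[
\log|\det(HY)[I]|=\cL_I+O(\log L)\quad\text{for all }I.
\]
We apply this conditionally in each window. The last passage values at the end of a window are obtained from those at its beginning by a map of the form $(v_J)_J\mapsto(\max_J(v_J+c_{IJ}))_I$. Such a map does not increase distances in the maximum norm, so the errors add up. Thus $\log|\det Y(k)[I]|\simeq\cL_I(t_k)$. Lemma \ref{lem:minors} and $\sum_I\det(W_p(k)[I])^2=1$ finish the proof.
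\end{proof}

\subsection{The lifetime of the stable manifolds}

\begin{corollary}[weighted rank analysis]\label{cor:rank}
Fix $Q_0\in O(n)$ and $A=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$. Let $\tau>0$ be such that $1/\tau$ is not a difference of two eigenvalues. For each $p$ the function
\[
\varphi(J)=\tau\lambda_J+\rank Q_0[J;1,\dots,p],\qquad|J|=p,
\]
has a unique maximizer $J_p(\tau)$.

Assume (A1) and (A2) with $A_k=A$ and $\eta=\eta_1\ge\eta_2\ge\cdots$. Let $\eta\to0$ and $t_k/L\to\tau$. Then $J_{p-1}(\tau)\subset J_p(\tau)$, and the $p$-th column of $W(k)$ converges in probability, up to sign, to the vector $e_i$ with $\{i\}=J_p(\tau)\setminus J_{p-1}(\tau)$.
\end{corollary}

\begin{proof}
For a generic $Z\in\R^{n\times p}$, each minor $\det(Y_0+\eps Z)[J]$ vanishes at $\eps=0$ to the exact order $p-\rank Y_0[J]$. Hence the column space of $\diag(\eps^{-\tau\lambda_i})(Y_0+\eps Z)$ converges, as $\eps\downarrow0$, to a subspace whose nonzero minors are indexed by the maximizers of $\varphi$. If there were two of these, the exchange property of bases would give two that differ by one exchange $i\leftrightarrow j$. Their ranks differ by at most one, so $\tau|\lambda_i-\lambda_j|\in\{0,1\}$. This is excluded, and the maximizer is unique.

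Consider a path of finite weight ending at $I$, and let $J$ be a state on it with the largest $\lambda_J$. The rows $I_0$ of $Y_0$ are independent, so the path makes at least $p-\rank Y_0[J]$ exchanges before it reaches $J$. It makes at least $|I\setminus J|$ more afterwards. Each exchange costs at least $L$, and therefore
\[
\cL_I(t_k)/L\le\max_J\big\{\varphi(J)-p-|I\setminus J|\big\}+o(1).
\]
For $I\ne J_p(\tau)$ this maximum is strictly less than $\max\varphi-p$. For $I=J_p(\tau)$, extend a maximal independent subset of the rows $I$ to a basis $I_0$ and make all exchanges at time $0$. This gives $\cL_I(t_k)/L\ge\max\varphi-p-o(1)$. By Theorem \ref{thm:lpp}, $W_p(k)W_p(k)^T$ converges in probability to the coordinate projection onto $J_p(\tau)$. Taking differences in $p$ proves the remaining assertions.
\end{proof}

The sets $J_p(\tau)$ can change only at the values $\tau=1/(\lambda_i-\lambda_j)$. For $\tau<1/(\lambda_1-\lambda_n)$, the set $J_p(\tau)$ therefore maximizes $\lambda_J$ among the nonzero minors of $Y_0$. By Lemma \ref{lem:minors} with $E=0$ this is the limit of the flow, which was found in \cite{LL}. For $\tau>1/\Delta$, where $\Delta$ is the smallest gap, we have $J_p(\tau)=\{1,\dots,p\}$.

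With a constant rate, time $\tau L$ corresponds to $\tau\log(1/\eta)/(2\eta)$ samples. With $\eta_k=\theta/(k_0+k-1)$ it corresponds to $k_0^{1+\tau/(2\theta)+o(1)}$ samples. So an algorithm that is placed on a saddle after $k_0$ steps of this schedule needs a higher power of $k_0$ to leave it.

\subsubsection{An example}
Let $Q_0=[e_n,\dots,e_1]$, as happens when the order of the eigenvalues is suddenly reversed. The flow stays at $Q_0$ forever. Here $\rank Q_0[J;1,\dots,p]$ is the number of elements of $J$ larger than $n-p$. Hence $J_p(\tau)$ indexes the $p$ largest of the numbers $\tau\lambda_i+\mathbf 1_{\{i>n-p\}}$. It follows that the algorithm interchanges its columns $j$ and $n+1-j$ at time $(1+o(1))L/(\lambda_j-\lambda_{n+1-j})$, for $j\le n/2$. The frame is sorted from both ends towards the middle, and to leading order the last component is learned together with the first.

\subsection{The cost of a change}

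\begin{corollary}\label{cor:cost}
Assume (A1), let $\eta_k=\eta$, and let $A_k=A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_p>\lambda_{p+1}$. Let $\theta_1,\dots,\theta_p$ be the principal angles between the span of $Y_0$ and the leading $p$-dimensional eigenspace. If $t_k\ge\max\{1,pL/(\lambda_p-\lambda_{p+1})\}$, then
\[
t_k(\lambda_1+\dots+\lambda_p)-G_p(k)\simeq\frac12\sum_{i=1}^p\log\frac1{\cos^2\theta_i+\eta}.
\]
\end{corollary}

\begin{proof}
The assumptions are invariant under rotations, so we may take $A$ diagonal. Put $I_*=\{1,\dots,p\}$ and
\[
v=\max_J\big\{\log|\det Y_0[J]|-L\,|J\setminus I_*|\big\}\ge-pL-C.
\]
The best weight of a path that visits $I_*$ is $t_k\lambda_{I_*}+v$. A path that avoids $I_*$ has weight at most $t_k\lambda_{I_*}-pL$. Let $\Pi$ be the coordinate projection onto $I_*$. Up to a bounded factor, $e^{2v}$ equals
\[
\sum_J\eta^{|J\setminus I_*|}\det(Y_0[J])^2=\det\big(Y_0^T(\Pi+\eta(I_n-\Pi))Y_0\big)=\prod_i(\cos^2\theta_i+\eta\sin^2\theta_i).
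\]
Now apply Theorem \ref{thm:lpp}.
\end{proof}

Since $Y_0$ is arbitrary, the corollary applies conditionally after an abrupt change of the covariance, whether or not the old and new covariances commute. Each principal direction costs about $\min\{\log(1/\cos\theta_i),L\}$.

For a gradual change, take $n=2$, $p=1$ and $\eta_k=\eta$. Let $[\,\cdot\,]_L$ denote truncation to the interval $[-L,L]$. By \eqref{eq:weight}, the difference $D_k=\cL_{\{1\}}(t_k)-\cL_{\{2\}}(t_k)$ obeys
\[
D_0=\big[\log|w_{11}(0)/w_{21}(0)|\big]_L,\qquad D_k=\big[D_{k-1}+\eta(\lambda_1(t_k)-\lambda_2(t_k))\big]_L.
\]
Theorem \ref{thm:lpp} gives $\log|w_{11}(k)/w_{21}(k)|\simeq D_k$. This is a hysteresis law. Once $D_k$ has reached $L$, the algorithm ignores a crossing of the eigenvalues until the integral of $\lambda_2-\lambda_1$ since the crossing is about $L$.

\section{The case of high dimension}\label{sec:high}
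We now let the dimension grow. Fix $r$, $p$ and $K$, put $n=r+N$, and replace (A1) and (A2) by the following assumption.
\begin{enumerate}[(B)]
\item[(B)] The samples are independent centered Gaussian vectors, $A(t)=\diag(\lambda_1(t),\dots,\lambda_r(t),1,\dots,1)$, and $\eta_k=\eta=\gamma/N$. The numbers $\gamma$ and $\lambda_i(t)$ lie in $[K^{-1},K]$.
\end{enumerate}
In this section all constants, including those in \eqref{eq:simeq}, depend only on $r,p,K,q$. Note that $L=\frac12\log N+O(1)$.

A state is now a set $I\subset\{1,\dots,r\}$ with $|I|\le p$. We put
\[
\rho_I(Y)^2=\sum_{J\cap\{1,\dots,r\}=I}\det(Y[J])^2,\qquad\Lambda_I=\lambda_I+(p-|I|)\Big(1+\frac\gamma2\Big).
\]
A path may make three kinds of moves. Exchanging an index or adding one costs $L$, and deleting one is free. The weight of a path is $\log\rho_{I_0}(Y_0)+\int_0^t\Lambda_{I(s)}(s)\,\dd s$ minus the cost of its moves. Again $\cL_I(t)$ is the supremum over the paths ending at $I$.

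\begin{theorem}\label{thm:high}
Assume (B). For every $Q_0$, every state $I$ and $t_k\ge1$,
\[
\Big(1+\frac\gamma2\Big)G_p(k)\simeq\max_J\cL_J(t_k),\qquad\log\rho_I(W_p(k))\simeq\cL_I(t_k)-\max_J\cL_J(t_k).
\]
In particular, for $i\le r$,
\begin{equation}\label{eq:overlap}
\log\|W_p(k)^Te_i\|\simeq\max_{I\ni i}\cL_I(t_k)-\max_J\cL_J(t_k).
\end{equation}
\end{theorem}

The noise in the bulk is no longer small, so we condition on it. Write a sample as $x=(\xi,y)\in\R^r\times\R^N$. Expand the exterior product of the columns of $Y$ as $\omega=\sum_Ie_I\wedge\omega_I$, where $e_I=\bigwedge_{i\in I}e_i$ and $\omega_I\in\bigwedge^{p-|I|}\R^N$. Then $\|\omega_I\|=\rho_I(Y)$. Since $xx^T$ has rank one, a step of the algorithm maps $\omega$ exactly to $\omega+\eta\,x\wedge\iota_x\omega$, where $\iota_x$ is contraction with $x$. In components,
\begin{equation}\label{eq:rec}
\omega_I\longmapsto D_I\omega_I+\eta\sum_JB_{IJ}\omega_J,\qquad D_I=1+\eta\lambda_I+\eta\,y\wedge\iota_y.
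\end{equation}
The nonzero operators $B_{IJ}$ are, for $i\in I$ and $j\notin I$,
\[
B_{II}=\sum_{i\in I}(\xi_i^2-\lambda_i),\quad B_{I,I-i+j}=\pm\xi_i\xi_j,\quad B_{I,I-i}=\pm\xi_i\,\iota_y,\quad B_{I,I+j}=\pm\xi_j\,y\wedge{}.
\]

Iterate \eqref{eq:rec} over one window, starting from a deterministic $Y\in O(n\times p)$. The final $\omega_I$ is a sum over \emph{histories}, each of which chooses one term of \eqref{eq:rec} at every step. The \emph{order} $\ell$ of a history is its number of factors $B$. Let $\ell_0$ of these be diagonal. The others are the moves of a path, whose weight we call $w$. Let $v$ be the contribution of the history to $\omega_I$, and let $\E_\xi$ denote expectation given all the vectors $y$.

\begin{lemma}\label{lem:hist}
\begin{enumerate}[(i)]
\item Different histories ending at $I$ have contributions that are orthogonal for $\E_\xi$.
\item $\E\|v\|^2\le C^{\ell+1}\eta^{\ell+\ell_0}e^{2w}$.
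\item If $\ell_0=0$ and $\ell$ is bounded by a constant, then $\E_\xi\|v\|^2\ge L^{-C}\eta^\ell e^{2w}$ with probability at least $1-CL^{-q}$.
\end{enumerate}
\end{lemma}

See Section \ref{sec:app} for the proof.

\begin{proof}[Proof of Theorem \ref{thm:high}]
We work in one window, of duration $t$, and write $\cL_I$ for its last passage values. As before, $\cL_I\ge-CL$. The number of deletions in a history exceeds the number of additions by at most $p$. So a history of order $\ell$ has at least $(\ell-p)/2$ factors that are diagonal or are paid moves, and each of them contributes $e^{-2L}$ to $\eta^{\ell_0}e^{2w}$. There are at most $(CL/\eta)^\ell$ histories of order $\ell$. By Lemma \ref{lem:hist}(i) and (ii), their sum has second moment at most
\[
(CL)^{\ell+1}\min\{e^{2\cL_I},e^{CL-\ell L}\}.
\]
Let $P$ be the sum over the histories of order at most $d$, where $d$ is a sufficiently large constant. Then
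\begin{equation}\label{eq:second}
\E\|\omega_I\|^2\le L^Ce^{2\cL_I},\qquad\E\|\omega_I-P\|^2\le e^{-L}e^{2\cL_I}.
\end{equation}

Next take a path of weight at least $\cL_I-1$. If $d$ is large enough, it has $\ell\le d$ moves, at times $s_1\le\dots\le s_\ell$. The intervals
\[
(1-1/t)s_i+\big((i-1)/\ell,\ i/\ell\big),\qquad1\le i\le\ell,
\]
are disjoint, increasing and contained in $[0,t]$, and the $i$-th lies within distance $1$ of $s_i$. Making the $i$-th move at any step in the $i$-th interval gives at least $c\eta^{-\ell}$ histories with $\ell_0=0$ and weight at least $\cL_I-C$. By Markov's inequality, with probability at least $1-CL^{-q}$ half of them satisfy the bound of Lemma \ref{lem:hist}(iii). On that event, orthogonality gives
\[
\E_\xi\|P\|^2\ge L^{-C}e^{2\cL_I}.
\]
Given the vectors $y$, the function $\|P\|^2$ is a polynomial of degree at most $4d$ in Gaussian variables, and its $L^2$ norm is at least its mean. So \eqref{eq:cw} gives $\|P\|\ge L^{-C}e^{\cL_I}$ with probability at least $1-CL^{-q}$. Together with \eqref{eq:second} and Markov's inequality, this shows that
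\[
\log\|\omega_I\|=\cL_I+O(\log L)
\]
with probability at least $1-CL^{-q}$. Joining the windows as in Theorem \ref{thm:lpp}, we obtain $\log\rho_I(Y(k))\simeq\cL_I(t_k)$.

By Lemma \ref{lem:minors}, $\rho_I(Y(k))=e^{V_p(k)}\rho_I(W_p(k))$. The moments of $\|W_p(l-1)^Tx(l)\|^2$ and of $\eta\|x(l)\|^2$ are bounded, and $\eta\|x(l)\|^2-\gamma$ has $L^2$ norm $O(\sqrt\eta)$. Hence
\[
\E\big|V_p(k)-(1+\gamma/2)G_p(k)\big|\le C\sqrt\eta\,t_k.
\]
The theorem now follows from $\sum_I\rho_I(W_p)^2=1$ and $\sum_{I\ni i}\rho_I(W_p)^2=\|W_p^Te_i\|^2$.
\end{proof}

For example, let $Y_0=[e_1,\dots,e_p]$, and let these spikes have constant strengths $\lambda_1\ge\dots\ge\lambda_p$. Suppose that $r=p+1$ and that the new spike has constant strength $\lambda_r>\lambda_*:=\max\{\lambda_p,1+\gamma/2\}$. The best path through the index $r$ exchanges $p$ for $r$ at time $0$. So \eqref{eq:overlap} reads
\[
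\log\|W_p(k)^Te_r\|\simeq\min\{0,(\lambda_r-\lambda_*)t_k-L\}.
\]
The overlap with the new spike thus reaches $N^{-o(1)}$ after
\[
(1+o(1))\,\frac{N\log N}{2\gamma(\lambda_r-\lambda_*)}
\]
samples, and it is polynomially small at any fixed fraction of this time.

As a check, take $p=r=1$ and a constant $\lambda_1=1+\alpha$. The theorem gives a captured variance per sample of $\max\{1,(1+\alpha)/(1+\gamma/2)\}$ in the long run. This agrees with the stationary squared overlap $\max\{0,(\alpha-\gamma/2)/(\alpha(1+\gamma/2))\}$ of Wang and Lu \cite[(15)]{WL}.

\begin{thebibliography}{99}
\bibitem{AL} Z. Allen-Zhu and Y. Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. In \emph{FOCS}, 2017.
\bibitem{AM} G. Ammar and C. Martin. The geometry of matrix eigenvalue methods. \emph{Acta Appl. Math.}, 5, 1986.
\bibitem{Bakhtin} Y. Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields}, 150, 2011.
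\bibitem{Benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\bibitem{BG} N. Berglund and B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. \emph{Probab. Theory Related Fields}, 122, 2002.
\bibitem{BJSY} D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun. Robust streaming PCA. In \emph{NeurIPS}, 2022.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{Dey} A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
\bibitem{Garber} D. Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv preprint, 2023.
\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
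\bibitem{HNW} D. Huang, J. Niles-Weed and R. Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In \emph{COLT}, 2021.
\bibitem{Izobov} N. A. Izobov. The highest exponent of a linear system with exponential perturbations (in Russian). \emph{Differ. Uravn.}, 5, 1969.
\bibitem{Jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{COLT}, 2016.
\bibitem{LY} F. Ledrappier and L.-S. Young. Stability of Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems}, 11, 1991.
\bibitem{LWLZ} C. J. Li, M. Wang, H. Liu and T. Zhang. Diffusion approximations for online principal component estimation and global convergence. In \emph{NIPS}, 2017.
\bibitem{LL} J.-G. Liu and Z. Liu. Convergence of Oja's online principal component flow. arXiv preprint, February 2022.
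\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.
\bibitem{Oja} E. Oja. Principal components, minor components, and linear neural networks. \emph{Neural Networks}, 5, 1992.
\bibitem{OK} E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. \emph{J. Math. Anal. Appl.}, 106, 1985.
\bibitem{Pollard} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem{WEL} C. Wang, Y. C. Eldar and Y. M. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. arXiv:1805.06834, 2018.
\bibitem{WL} C. Wang and Y. M. Lu. Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions. arXiv:1609.02191, 2016.
\end{thebibliography}

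\section{Appendix}\label{sec:app}
\subsection{Proof of the lemma in Section \ref{sec:pre}}

\begin{proof}[Proof of Lemma \ref{lem:minors}]
Write $x=x(k)$. By \eqref{eq:sga}, $(I_n+\eta_kxx^T)W_p(k-1)=W_p(k)S$ with $S$ upper triangular. Comparing Gram determinants gives
\[
(\det S)^2=1+(2\eta_k+\eta_k^2\|x\|^2)a,\qquad a=\|W_p(k-1)^Tx\|^2.
\]
Multiplying over the steps proves the first identity. Since $a\le\|x\|^2$, we have
\[
\log(1+\eta_ka)\le\log|\det S|\le\eta_ka+\tfrac12\eta_k^2\|x\|^4.
\]
So $\log|\det S|$ differs from $\eta_ka$ by at most $\frac12\eta_k^2\|x\|^4$. This gives the bound on $\E|V_p-G_p|$, and $V_p\simeq G_p$ follows from Markov's inequality.

Equation \eqref{eq:ode} can be written as $\dot Q=(A+E)Q-QT$, where $T$ is upper triangular and has the diagonal of $Q^T(A+E)Q$. Hence $\Phi^E(t)Q_0=Q(t)S(t)$, where $\dot S=TS$ and $S(0)=I_n$. The matrix $S$ is upper triangular, and its leading $p\times p$ minor is $\exp\int_0^t\tr(Q_p^T(A+E)Q_p)$. The second identity follows.
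\end{proof}

\subsection{Proofs of the lemmas in Section \ref{sec:var}}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
Multiplying $U$ or $Y$ on the right by an invertible matrix only rescales $f$, so we may take $U,Y\in O(n\times p)$. Write $(\Phi_m\cdots\Phi_1)^TU=U'S$ with $U'\in O(n\times p)$. Since $A$ is bounded, $|\det S|\ge e^{-CL}$. For $Z_1=zU'Y^T$ and $Z_2=\dots=Z_m=0$ we get
\[
f(Z)=\det S\cdot\det(U'^TY+z\sigma_1I_p).
\]
This polynomial in $z\in[-1,1]$ has degree $p$ and leading coefficient $\sigma_1^p\det S$. Hence $\|f\|\ge e^{-CL}$.

If $|Z|\le L$ and $z$ is complex with $|z|\le e^L/L$, then $\|z\sigma_jZ_j\|\le1$, so $|f(zZ)|\le e^{CL}$. By Cauchy's estimate, the homogeneous part of $f$ of degree $\ell$ is at most $e^{CL}(Le^{-L})^\ell\le e^{CL-\ell L/2}$ at $Z$. Summing over $\ell>d$ gives (i) for a large enough constant $d$.

By (i), $|f_d|\le2\|f\|$ on $|Z|\le1$. A polynomial of degree $d$ in one variable that is bounded by $1$ on $[-1,1]$ has coefficients bounded in terms of $d$. Applied on lines through the origin, this gives $|f_d(Z)|\le C(1+|Z|)^d\|f\|$ for all $Z$. Applied to $z\mapsto f_d(Z+zZ'')$ with $|Z|\le L$ and $|Z''|=1$, it bounds the directional derivatives of $f_d$ by $CL^d\|f\|$. These bounds and (i) give (ii). The same fact, used on lines through the origin, gives
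\[
(1-e^{-L})\|f\|\le\sup_{|Z|\le1}|f_d|\le Cc^{-d}\sup_{|Z|\le c}|f_d|\le Cc^{-d}\Big(\sup_{|Z|\le c}|f|+e^{-L}\|f\|\Big).
\]
This proves (iii) for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:control}]
By variation of constants, the propagator of $A+E$ over block $j$ is $\Phi_j(I_n+\sigma_jZ_j)$ with $\|Z_j\|\le C$. So Lemma \ref{lem:degree}(ii) gives the upper bound.

For the lower bound, let $|Z|\le c$ with $c$ a small constant. Suppose that block $j$ occupies the time interval $[u_{j-1},u_j]$, and let $\Phi_j(s)$ be the propagator of $A$ from $u_{j-1}$ to $s$. Starting from $X(u_0)=Y$, put
\[
X(s)=\Phi_j(s)\Big(I_n+\frac{s-u_{j-1}}{u_j-u_{j-1}}\,\sigma_jZ_j\Big)X(u_{j-1}),\qquad u_{j-1}\le s\le u_j.
\]
Then $\det(U^TX(u_m))=f(Z)$, and $\dot X=(A+B)X$ with $\|B\|\le Cc\,\sigma_j$ on block $j$. Let $\Pi(s)$ be the orthogonal projection onto the column space of $X(s)$, and define
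\[
E=(I_n-\Pi)B\Pi+\Pi B^T(I_n-\Pi)+\tfrac12\Pi(B+B^T)\Pi .
\]
This matrix is symmetric, and it is a control if $c$ is small. Moreover $(B-E)X=\frac12\Pi(B-B^T)\Pi X=XS$, where $S$ is the matrix of a skew-symmetric operator in the basis $X$. Hence $\tr S=0$. From $\dot X=(A+E)X+XS$ we obtain $X(u_m)=\Phi^EYS'$ with $\det S'=1$. Therefore $|f(Z)|\le M(U,Y)$, and Lemma \ref{lem:degree}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
We treat the blocks independently and omit the index $j$. Sums run over the steps of the block, so $\sum\eta_k^2\le C\sigma^2$ and $\sum\eta_k^3\le C\sigma^4$. Let $\Psi_k$ be the propagator of $A$ from the beginning of the block to $t_k$. Write the random product up to step $k$ as $\Psi_kX_k$. Then
\[
X_k=(I_n+\eta_kN_k+O_k)X_{k-1},\qquad N_k=\Psi_k^{-1}\big(x(k)x(k)^T-A_k\big)\Psi_{k-1},
\]
where $O_k$ is deterministic and $\|O_k\|\le C\eta_k^2$. The matrices $N_k$ are independent and centered, with bounded third moments. Hence $\E\|X_k\|_F^2\le(1+C\eta_k^2)\E\|X_{k-1}\|_F^2$, and these moments are bounded. Orthogonality of martingale increments then gives $\|X_k-I_n\|_{L^2}\le C\sigma$, and next
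\[
\Big\|\sigma\Xi-\sum\eta_kN_k\Big\|_{L^2}=\Big\|\sum\eta_kN_k(X_{k-1}-I_n)+\sum O_kX_{k-1}\Big\|_{L^2}\le C\sigma^2 .
\]

Let $\Gamma_k$ be the square root of the covariance operator of $x(k)x(k)^T$ on the symmetric matrices. For a sequence $v=(v_k)$ of symmetric matrices, with $\|v\|^2=\sum\|v_k\|_F^2$, put
\[
\mathcal Tv=\sigma^{-1}\sum\eta_k\Psi_k^{-1}(\Gamma_kv_k)\Psi_{k-1},\qquad T=(\mathcal T\mathcal T^*)^{1/2}.
\]
Then $\|T\|=\|\mathcal T\|\le C$, and $\sigma^{-1}\sum\eta_kN_k$ has covariance $T^2$. We apply \eqref{eq:yur} to this sum with $\delta=\eta^{1/12}/6$, for which $\beta\le C\sigma\eta^{-1/4}\le C\eta^{1/4}$. The resulting Gaussian vector can be written as $Tg$. Chebyshev's inequality for the remainder above completes the proof of (i).

For (ii), note that (A1) says $\|\Gamma_kS\|_F^2\ge K^{-1}\|S\|_F^2$ for traceless $S$. By duality, every traceless symmetric matrix $S$ is the traceless part of some $\Gamma_kv_k$ with $\|v_k\|_F\le\sqrt K\|S\|_F$. Let $\bar E_k$ be the average of $E$ over step $k$. We can thus write
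\[
\bar E_k=\Gamma_kv_k+\alpha_kI_n,\qquad\|v_k\|_F+|\alpha_k|\le C\sqrt{\eta_k}.
\]
In particular $\|v\|\le C$. Put $a=\sum\eta_k\alpha_k$, so that $|a|\le C\sigma$. After removing the scalar factor $e^a$, variation of constants shows that the propagator of $A+E$ over the block is
\[
e^a\,\Phi\big(I_n+\sigma\mathcal Tv+O(\sigma^2)\big).
\]
By the polar decomposition of $\mathcal T$, we have $\mathcal Tv=Th$ for some $h$ with $\|h\|\le\|v\|$. This proves (ii).
\end{proof}

\subsection{Proof of the lemma in Section \ref{sec:high}}

\begin{proof}[Proof of Lemma \ref{lem:hist}]
The contribution of a history is a product of scalars, one for each step and depending on the $\xi$ of that step, times a vector that depends only on the $y$'s. Take two histories ending at $I$ and consider the last step at which they differ. After that step they are in the same state $I'$. Their scalars at that step are two different members of the list
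\[
1,\qquad\sum_{i\in I'}(\xi_i^2-\lambda_i),\qquad\xi_i\xi_j,\qquad\xi_i,\qquad\xi_j\qquad(i\in I',\ j\notin I').
\]
These variables are pairwise orthogonal, and different ste are independent. This proves (i). The scalars of the factors $B$ have second moments at most $C$, and those of the moves have second moments at least $c$.

The initial vector $\omega_{I_0}$ is obtained from the decomposable multivector $\omega$ by contractions and by projection onto $\R^N$. It is therefore decomposable, and we may assume that it is nonzero. The operators $\iota_y$ and $y\wedge{}$ preserve decomposability. So does $D_I$, which is a multiple of an exterior power of $I_N+\eta(1+\eta\lambda_I)^{-1}yy^T$. Since the law of $y$ is rotation invariant, each step multiplies the squared norm of the vector by a factor that is independent of the past.

On a vector of degree $m$, this factor is a $\chi^2$ variable with $m\ge1$ degrees of freedom for $\iota_y$, and with $N-m$ degrees of freedom for $y\wedge{}$. For $D_I$ we use $(y\wedge\iota_y)^2=\|y\|^2\,y\wedge\iota_y$. The factor then has the law of
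\[
\zeta=(1+\eta\lambda_I)^2+\big(2\eta(1+\eta\lambda_I)+\eta^2\|y\|^2\big)(y_1^2+\dots+y_m^2),\qquad m=p-|I|.
\]
We have $\zeta\ge1$ and $\E(\zeta-1)^2=O(\eta^2)$. Since $\eta N=\gamma$,
\[
\E\zeta=1+2\eta\Lambda_I+O(\eta^2),\qquad\E\log\zeta=2\eta\Lambda_I+O(\eta^2),\qquad\Var\log\zeta=O(\eta^2).
\]

Thus the factors $D$ together contribute at most $C\exp(2\int\Lambda_{I(s)})$ to $\E\|v\|^2$. A paid move contributes at most $C\eta^2=C\eta e^{-2L}$, a deletion at most $C\eta^2N\le C\eta$, and a diagonal factor at most $C\eta^2$. This proves (ii).

For (iii), the sum of the variables $\log\zeta$ over the window has mean $2\int\Lambda_{I(s)}+O(1)$ and variance $O(\eta L)$. It is therefore within $1$ of its mean with probability at least $1-C\eta L$. A $\chi^2$ variable is smaller than $L^{-2q}$ times its mean with probability at most $CL^{-q}$, uniformly in the number of degrees of freedom. There are boundedly many such variables, so (iii) follows.
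\end{proof}

\end{document}
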